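# The Edge of Clipping: How Gaussian PPO Stabilizes Its Own Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Proximal Policy Optimization (PPO) with Gaussian policies, the loss sharpens as the standard deviation $\sigma$ shrinks, and this has been linked to Loss of Plasticity. Since $\sigma$ is itself trained, we ask whether the resulting oversized updates push it back up. We prove that they do when advantage estimates are dominated by noise and the batch is not memorized. For every mean network, clipping makes $\log\sigma$ descend an explicit potential. The force changes sign exactly once, at a Kullback–Leibler (KL) step close to $\varepsilon^2/2$, where $\varepsilon$ is the clipping parameter. For $\varepsilon\le0.2$ and per-state KL at most $4.5$, it points upward whenever the noise-weighted clip fraction exceeds one third. The sharp threshold tends to $31.7\%$ as $\varepsilon\to0$. Consequently, steps of fixed length hold $\sigma$ at an edge of stability for exponentially many iterations, whereas holding the KL step below the edge makes $\sigma$ collapse exponentially fast.

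## 1 INTRODUCTION

PPO [2] with Gaussian policies is a standard method for continuous control. Its learned standard deviation $\sigma$ can shrink prematurely [3, 4], and long runs can lose the ability to adapt, which is known as Loss of Plasticity (LoP) [5]. Small variances also degrade the signal-to-noise ratio of policy gradients [6].

Grieco, D'Elia, Caldarelli and Camoriano [1] connect these observations. They give lower bounds of order $\sigma^{-1}$ for the gradient norm and $\sigma^{-2}$ for the Hessian sharpness. They conclude that the learning rate should be annealed like $\sigma^2$, unless an *edge of stability* intervenes. That possibility is not examined in their work.

In supervised learning, sharpness stops growing once the step size becomes too large for it [7]. Damian, Nichani and Lee [8] explain this by self-stabilization: oscillations produce a drift that lowers the sharpness. For value-based reinforcement learning the phenomenon has been studied experimentally [9]. In Gaussian PPO one trainable scalar controls the sharpness, which raises our question: **when the updates become too large for the current $\sigma$, does PPO raise $\sigma$ by itself?**

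The closest results we know concern language models. Shao et al. [10] point out that clipping biases learning even under random rewards. Park et al. [11] prove, for tabular softmax policies with a dominant action, that the lower clip raises entropy and the upper clip lowers it. They observe a net decrease under symmetric clipping. We borrow their device of isolating the clipping bias with action-independent advantages. For Gaussian policies we determine the net effect at every step size and show that it reverses.

**Contributions.**

- An exact formula for the force that clipping exerts on $\log\sigma$, with its potential and its unique sign change (Theorem 3.1).
- A one-third rule that bounds this force by the clip fraction, for every network and action dimension (Theorem 3.2).
- Stabilization and collapse theorems for minibatch PPO, with any optimizer for the mean and a possibly changing task (Theorem 3.3).
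- A proof that memorizing the batch can reverse the force (Theorem 3.5).

## 2 BACKGROUND

**Gaussian PPO.** Actions $a\in\mathbb R^n$ are drawn from $\mathcal N(\mu_{old}(s),\sigma_{old}^2I)$. Let $r$ be the density ratio of the current policy $\mathcal N(\mu_\phi(s),\sigma^2I)$ to this one. PPO ascends $\min\{r\hat A,\operatorname{clip}(r,1-\varepsilon,1+\varepsilon)\hat A\}$, where $\hat A$ is an advantage estimate and $0<\varepsilon<1$. Put

$$\xi=\frac{a-\mu_{old}(s)}{\sigma_{old}},\quad z=\frac{a-\mu_\phi(s)}{\sigma},\quad v(s)=\frac{\mu_\phi(s)-\mu_{old}(s)}{\sigma_{old}},\quad m(s)=\|v(s)\|.$$

When $\sigma=\sigma_{old}$, the KL divergence at $s$ is $m(s)^2/2$. Writing $\hat A_\pm$ for the positive and negative parts, the derivative of the objective in $\log\sigma$ is almost surely

$$g=\big(\hat A_+\mathbf 1_{r<1+\varepsilon}-\hat A_-\mathbf 1_{r>1-\varepsilon}\big)\,r\,(\|z\|^2-n).\tag{1}$$

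**Noisy advantages.** As $\sigma$ shrinks, the sampled action explains less of the return, while the randomness of the environment remains.

**Assumption 2.1.** There are constants $L,w_0>0$ and a random variable $\zeta$ such that $(s,\zeta)$ is independent of $\xi$ and

$$|\hat A-\zeta|\le L\sigma_{old}(1+\|\xi\|),\quad \mathbb E[\zeta\mid s]=0,\quad \mathbb E\zeta^2\le1,\quad \mathbb E|\zeta|\ge2w_0.$$

For example, let $\hat A$ be the return minus the exact value function, and suppose the return is Lipschitz in $a$ when all other randomness is fixed. The first two conditions then hold with $\zeta$ the centered return of the mean action. The last two fix the noise scale. We write $w(s)=\frac12\mathbb E[|\zeta|\mid s]$ and $W=\mathbb E\,w(s)$.

**Clip fraction.** Let $\psi$ and $\Phi$ be the standard normal density and distribution function. Set $\lambda=\operatorname{artanh}\varepsilon$ and $\kappa=\log\cosh\lambda$, so that $\log(1\pm\varepsilon)=\pm\lambda-\kappa$. For $m>0$ let

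$$y=\frac\lambda m,\qquad h=\frac\kappa m+\frac m2,\qquad d=\frac\kappa m-\frac m2.$$

At $\sigma=\sigma_{old}$ we have $\log r\sim\mathcal N(-m^2/2,m^2)$. Hence

$$c_+(m):=\mathbb P(r>1+\varepsilon)=\Phi(-y+d),\qquad c_-(m):=\mathbb P(r<1-\varepsilon)=\Phi(-y-d).$$

Their sum $c(m)$ is the *clip fraction*. We set $c_\pm(0)=0$.

**Training dynamics.** Iteration $t$ starts from $(\phi_t,\sigma_t)$ and takes steps $k=0,\dots,K$, with $K\ge1$, on minibatches of size $B$. As in [1], samples are i.i.d. given the history $\mathcal F_t$. Their law may change with $t$, subject to Assumption 2.1. We allow two sampling schemes.

- *Single pass.* The minibatches are disjoint, and $\mu_\phi$ is arbitrary.
- *Several epochs.* The minibatches are subsets of one rollout, chosen independently of the data. Here $\mu_\phi$ is a fixed finite network with ReLU, ELU or tanh units.

The weights $\phi_{t,k+1}$ may be any function of $\mathcal F_t$ and minibatches $0,\dots,k$. This covers Adam, weight decay and any learning-rate schedule for the mean. With $\hat g_{t,k}$ the minibatch average of (1), the standard deviation follows

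$$\log\sigma_{t,k+1}=\log\sigma_{t,k}+\eta\operatorname{clip}(\hat g_{t,k},-G,G).$$

Let $m_{t,k}(s)=\|\mu_{\phi_{t,k}}(s)-\mu_{\phi_t}(s)\|/\sigma_t$. For a function $u$, define the noise-weighted average

$$\langle u\rangle_t=\mathbb E\Big[\frac1{KW_t}\sum_{k=1}^K\mathbb E_s\big[w_t(s)\,u(m_{t,k}(s))\big]\,\Big|\,\mathcal F_t\Big].$$

If the noise level is the same at all states, $\langle c\rangle_t$ is the ordinary expected clip fraction caused by moving the mean.

## 3 THEORETICAL ANALYSIS

We first compute the force on $\log\sigma$ under pure noise and relate it to the clip fraction. We then transfer both results to the algorithm.

### 3.1 The force exerted by clipping

Define $f(0)=0$ and

$$f(m)=\int_{y-h}^{y+h}(1-x^2)\psi(x)\,dx,\qquad U(m)=(1-\varepsilon)c_-(m)-(1+\varepsilon)c_+(m).$$

**Theorem 3.1.** *Let $\hat A=\zeta$ and $\sigma=\sigma_{old}$, and fix the displacement $D(s)=\|\mu_\phi(s)-\mu_{old}(s)\|$ independently of the sample.*

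*(i) The expected gradient is*

$$F(\sigma):=\mathbb E[g]=\mathbb E_s\Big[w(s)f\Big(\frac{D(s)}\sigma\Big)\Big]=-\frac{\partial}{\partial\log\sigma}\,\mathbb E_s\Big[w(s)U\Big(\frac{D(s)}\sigma\Big)\Big].$$

*(ii) There is $m_*\in(\varepsilon,\operatorname{artanh}\varepsilon)$ such that $f<0$ on $(0,m_*)$ and $f>0$ on $(m_*,\infty)$.*

*(iii) $\displaystyle\int_0^\infty F(\sigma)\frac{d\sigma}\sigma=(1-\varepsilon)\,\mathbb E_s[w(s)\mathbf 1_{D(s)>0}]$.*

**Proof sketch.** The factor $r$ in (1) turns the expectation into one under the new policy, where the unclipped regions are half-spaces. This gives $f$, and differentiation gives $mU'=f$. The sign of $f$ is that of an increasing function of $m$. See Appendix B.

Small steps therefore lower $\sigma$, and large steps raise it. For a fixed displacement, lowering $\sigma$ increases $m$, so the feedback is restoring. By (iii), every displacement that is nonzero on a positive-measure set of noisy states creates a barrier against $\sigma\to0$. Without clipping, the expected gradient would be zero at every step size.

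### 3.2 A one-third rule

A network moves different states by very different amounts, so (ii) alone does not give the sign of $F$. The next theorem shows that one observable number can certify it. Let

$$c_*=2\Phi(-1)=0.3173\ldots,\qquad c_\varepsilon=\min\{1/3,\ c_*+3\lambda^2\}.$$

**Theorem 3.2.** *For $\varepsilon\le1/5$ and $0\le m\le3$,*

$$f(m)\ge2\lambda\,\big(c(m)-c_\varepsilon\big).\tag{2}$$

*In particular, $\langle f\rangle_t\ge2\lambda(\langle c\rangle_t-1/3)$ whenever all $m_{t,k}\le3$. No constant below $c(m_*)=c_*+O(\varepsilon^2)$ can replace $c_\varepsilon$.*

**Proof sketch.** As $\varepsilon\to0$ with $y$ fixed,

$$\frac{f}{\lambda}-2(c-c_*)\ \longrightarrow\ \Gamma(y):=\int_1^y\frac{(x^2-1)^3}{x^2}\,\psi(x)\,dx\ \ge0.$$

Appendix C bounds the error uniformly for $\varepsilon\le1/5$.

The function $\Gamma$ vanishes to fourth order at $y=1$. Near the edge, the force is thus almost exactly linear in the clip fraction. This recalls Rechenberg's one-fifth success rule for evolution strategies [12], although here the rule is a by-product of the loss.

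### 3.3 Self-stabilization and collapse

Fix $\delta\in(0,1)$ and $M\ge3$. Call iteration $t$ *supercritical* if $m_{t,k}\le M$ for all $k\le K$ and $\langle f\rangle_t\ge\delta$. Call it *subcritical* if the same bound on $m_{t,k}$ holds and $\langle f\rangle_t\le-\delta$.

By Theorem 3.2, an iteration with all $m_{t,k}\le3$ is supercritical once $\langle c\rangle_t\ge\frac13+\frac\delta{2\lambda}$. By Theorem 3.1, steps confined to a compact subset of $(m_*,\infty)$ are supercritical for suitable $\delta,M$. Steps confined to a compact subset of $(0,m_*)$ are subcritical.

**Theorem 3.3.** *Let Assumption 2.1 hold and $\varepsilon\le1/5$. There are positive constants $\bar\sigma,G,\eta_0,\chi,C$, depending only on $\varepsilon,\delta,M,n,K,L,w_0$, and a size $B_0$, depending also on the architecture, such that the following hold for all $\eta\le\eta_0$, $B\ge B_0$, $\omega>0$ and $T\ge1$. For a single pass, $B_0=1$.*

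*(i) Clip budget. Suppose $\sigma_0\le\bar\sigma$ and all $m_{t,k}\le3$. If $\tau$ is the first iteration with $\sigma_\tau>\bar\sigma$, then*

$$\mathbb E\sum_{t<\min(\tau,T)}W_t\big(\langle c\rangle_t-c_\varepsilon-\delta\big)\le\frac{1+\log(\bar\sigma/\sigma_0)}{2\lambda K\eta}.$$

*(ii) Barrier. Let $I=[e^{-\omega}\sigma',\sigma']$ with $\sigma'\le\bar\sigma$. If iterations are supercritical whenever $\sigma_t\in I$, and $\sigma_0\ge\sigma'$, then*

$$\mathbb P\big(\min_{t\le T}\sigma_t<e^{-\omega}\sigma'\big)\le2Te^{-\chi\omega/\eta}.$$

*If they are subcritical on $I$ and $\sigma_0\le e^{-\omega}\sigma'$, the same bound holds for $\mathbb P(\max_{t\le T}\sigma_t>\sigma')$.*

*(iii) Recovery. If iterations are supercritical whenever $\sigma_t\le\bar\sigma$, then from every $\sigma_0>0$,*

$$\limsup_{t\to\infty}\mathbb P(\sigma_t\le e^{-\omega}\bar\sigma)\le Ce^{-\chi\omega/\eta}.$$

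*(iv) Collapse. If iterations are subcritical whenever $\sigma_t\le\bar\sigma$, and $\sigma_0\le e^{-\omega}\bar\sigma$, then with probability at least $1-e^{-\chi\omega/\eta}$,*

$$\sigma_t\le\sigma_0\,e^{\omega-\chi\eta t}\quad\text{for all }t.$$

**Proof sketch.** Lemma A.1 shows that the drift of $\log\sigma_t$ is $\eta KW_t\langle f\rangle_t$, up to an arbitrarily small multiple of $\eta$. Exponential supermartingales, as in Hajek's drift analysis [13], then give the probability bounds. See Appendix D.

The right side of (i) does not depend on $T$. Thus, whatever the optimizer of the mean, an average clip fraction above $c_\varepsilon+\delta$ cannot be sustained while $\sigma$ stays small. Part (ii) locates $\sigma$ when the step length is prescribed.

**Corollary 3.4.** *Fix $p<1$, $R\ge1$ and $\omega>0$. Suppose that for all $t,s$ and $1\le k\le K$,*

$$\Delta\sigma_t^p\le\|\mu_{\phi_{t,k}}(s)-\mu_{\phi_t}(s)\|\le R\Delta\sigma_t^p,$$

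*and that $\sigma_0^{1-p}\in[\Delta/m_*,R\Delta/m_*]$. In the setting of Theorem 3.3 with suitable $\delta,M$, there is $\chi'>0$ such that for all small enough $\Delta$, with probability at least $1-4Te^{-\chi'/\eta}$,*

$$e^{-\omega}\frac{\Delta}{m_*}\le\sigma_t^{1-p}\le e^{\omega}\frac{R\Delta}{m_*}\quad\text{for all }t\le T.$$

For example, take one state, $\mu_\phi=\phi$, two minibatches per iteration, and normalized gradient steps of length $\Delta$. Then $p=0$ and $R=1$. For exponentially many iterations, $\sigma\approx\Delta/\varepsilon$, and the second minibatch sees a KL divergence near $\varepsilon^2/2$ and a clip fraction near $c_*$.

### 3.4 Memorization reverses the force

With several epochs, Theorem 3.3 requires minibatches that are large for the architecture. Consider the opposite extreme, where the mean has one free vector for each of $N$ sampled states. A full-batch gradient step of size $\eta_\phi$ from the old policy then gives $v=\varrho\hat A\xi$ at each sample, with $\varrho=\eta_\phi/(N\sigma^2)$.

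**Theorem 3.5.** *Let $n\le8$, $\varepsilon\le1/5$ and $\sigma=\sigma_{old}$. Let $\hat A$ be symmetric and independent of $\xi$, with $0<\varrho|\hat A|\le1$ almost surely. If $v=\varrho\hat A\xi$, then $\mathbb E[g]<0$. This includes cases in which more than half of the reused samples are clipped.*

**Proof sketch.** The unclipped regions are now balls, so the force is a difference of two chi-square boundary terms. Their comparison reduces to a perfect square. See Appendix E.

### 3.5 Interpretation and consequences

In the regime of Corollary 3.4, the factor $\sigma^{-2}$ in the sharpness bound of [1] saturates. The scaling $p=-1$ is that of plain gradient steps, since gradients are of order $1/\sigma$. There the corollary holds $\Delta\sigma^{-2}$ between two constants. This is the familiar form of an edge of stability, in which step size times sharpness stays constant.

Making the optimizer more cautious can remove this protection.

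- **Constant KL steps ($p=1$).** The threshold is $m_*^2/2$. Above it, $\sigma$ recovers from any initial value without an entropy bonus or a reset. Below it, a small $\sigma$ collapses with high probability. If each iteration also moves the mean by at most $M\sigma_t$, part (iv) bounds its total future movement by $Me^\omega\sigma_0/(1-e^{-\chi\eta})$, however the task changes. This is permanent LoP.
- **Steps of order $\sigma^2$, as suggested in [1].** Here $m=O(\sigma)$, so the clipping force is nonpositive at every small $\sigma$ and the barrier is absent. The experiment of [1] with this rule prescribes $\sigma$, so it is not affected.

**Remark 3.6.** Noise is essential. Let $n\ge2$, $v=me_1$ and $\hat A=\xi_2$. Since $\mathbb E[\hat A_\pm]=\mathbb E[\hat A_\pm(\xi_2^2-1)]=\psi(0)$, the computation in Appendix B gives $\mathbb E[g]=-\psi(0)\int_{y-h}^{y+h}x^2\psi(x)\,dx$. This is negative for every $m>0$.

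**Remark 3.7.** For diagonal covariances, standardize $v$ coordinatewise. With $e=v/m$, we have $\mathbb E[z_j^2-1\mid e^\top z]=e_j^2((e^\top z)^2-1)$ under the new policy. The force on $\log\sigma_j$ is therefore $wf(m)e_j^2$, and these forces sum to $wf(m)$.

## 4 NUMERICAL ILLUSTRATION

We report no training runs. The table evaluates the formulas at $\varepsilon=0.2$, where the critical KL step lies between $0.0200$ and $0.0206$.

| KL step $m^2/2$ | 0.005 | 0.01 | 0.02 | 0.045 | 0.125 | 0.5 |
|---|---|---|---|---|---|---|
| Clip fraction $c$ | 0.045 | 0.153 | 0.311 | 0.501 | 0.692 | 0.857 |
| Force $f$ | −0.079 | −0.062 | −0.001 | 0.075 | 0.173 | 0.343 |
| Bound (2) | −0.117 | −0.073 | −0.009 | 0.068 | 0.145 | 0.212 |

The Franka experiments of [1] target a KL of $0.01$, which is below the edge. An entropy coefficient $\alpha$ adds $n\alpha$ to the force. For $n=7$, standard normal noise and uniform steps, it cancels the clipping force at $\alpha\approx0.0036$. This lies between the values $0.001$ and $0.01$ compared there. The comparison is only indicative, because those runs are not known to satisfy our assumptions.

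## 5 CONCLUSIONS

With noisy advantages, Gaussian PPO has an edge of stability in its exploration parameter. For uniform steps it lies at a KL near $\varepsilon^2/2$ and a clip fraction near $31.7\%$. Steps of fixed length hold $\sigma$ at this edge, while conservative KL control and memorization can each remove the protection.

Our dynamical results assume small $\sigma$, i.i.d. samples, an unbiased baseline and plain gradient steps on $\log\sigma$. Adam on $\log\sigma$, and the transition between fresh and memorized data, remain open.

## A Useful results

We use two published facts.

- A family of sets definable in the real field with exponentiation has finite VC dimension [14, 15].
- For a measurable class of functions whose subgraphs have VC dimension $V$, with envelope $E$, the expected supremum of the difference between a $B$-sample average and its mean is at most $C_V\|E\|_{L^2}/\sqrt B$ [16, Theorems 2.6.7 and 2.14.1].

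**Lemma A.1.** *Under Assumption 2.1, for every $M,\delta'>0$ there are $\bar\sigma$, $G\ge1$, $\eta_0$ and $B_0$ with the following property. If $\eta\le\eta_0$ and $B\ge B_0$, then on any $\mathcal F_t$-event where $\sigma_t\le\bar\sigma$ and almost surely $m_{t,k}\le M$ for all $k\le K$,*

$$\big|\,\mathbb E[\log\sigma_{t+1}-\log\sigma_t\mid\mathcal F_t]-\eta KW_t\langle f\rangle_t\,\big|\le\eta\delta'.$$

*Only $B_0$ depends on the architecture, and $B_0=1$ for a single pass.*

*Proof.* Condition on $\mathcal F_t$, and require $L\bar\sigma\le1$ and $(K+1)G\eta_0\le1/20$. Every inner iterate then has $\|v(s)\|\le M$ and $|b|\le1/20$, where $b=\log(\sigma/\sigma_t)$. For all such parameters, $z=e^{-b}(\xi-v)$ and

$$\log r=-nb+\tfrac12(\|\xi\|^2-\|z\|^2)\le\tfrac n{20}+\tfrac1{20}\|\xi\|^2+2M\|\xi\|.$$

Hence $(1+\|\xi\|)\,r\,\big|\|z\|^2-n\big|\le H(\xi):=C_1e^{\|\xi\|^2/8}$, with $C_1=C_1(n,M)$. It follows that $|g|\le E:=(1+|\zeta|)H(\xi)$, and $\|E\|_{L^2}$ is bounded in terms of $n,M$. At each step there are four errors.

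1. *Gradient clipping* changes $\hat g$ by at most $\hat g^2/G$. By Jensen's inequality, this has expectation at most $\|E\|_{L^2}^2/G$.

2. *Sampling.* In a single pass, $\hat g$ is conditionally unbiased for the population gradient at the current parameters. With several epochs, $g$ is definable with exponentiation, jointly in the sample and in the old and new parameters. Each minibatch is an i.i.d. sample. The two facts above therefore bound the expected error by $C_V\|E\|_{L^2}/\sqrt B$, where $V$ depends only on the architecture.

3. *Replacing $\hat A$ by $\zeta$* changes the population gradient by at most $L\bar\sigma\,\mathbb EH$, because the first factor of (1) is 1-Lipschitz in $\hat A$. Since $\mathbb E[\zeta_\pm\mid s]=w(s)$, the result is $\mathbb E_s[w(s)Q(v(s),b)]$, where
$$Q(v,b)=\mathbb E_\xi\big[(\mathbf 1_{r<1+\varepsilon}-\mathbf 1_{r>1-\varepsilon})\,r\,(\|z\|^2-n)\big].$$

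4. *Replacing $b$ by $0$.* As a polynomial in $\xi$, $\log r$ is either nonconstant or zero, so $\mathbb P(r=1\pm\varepsilon)=0$. Dominated convergence makes $Q$ continuous, hence uniformly continuous on our compact parameter set. Moreover $|b|\le KG\eta$, and $Q(v,0)=f(\|v\|)$ by Appendix B.

Choose $G$, $B_0$ and $\bar\sigma$, and then $\eta_0$, so that each error is at most $\delta'/(4K+4)$. Sum over $k$, noting that step $0$ contributes $f(0)=0$. ∎

## B PROOF OF THEOREM 3.1

Fix $s$. If $m=0$, then $r=1$ and $\mathbb E[g\mid s]=0$. Otherwise rotate coordinates so that $v=me_1$. Then $r<1+\varepsilon$ if and only if $z_1<y-h$, and $r>1-\varepsilon$ if and only if $z_1>-y-h$.

Weighting by $r$ makes $z$ standard normal, so the terms $z_j^2-1$ with $j\ge2$ have zero mean. Using $\mathbb E[\zeta_\pm\mid s]=w(s)$ and $(x\psi)'=(1-x^2)\psi$,

$$\mathbb E[g\mid s]=w(s)\Big(\int_{-\infty}^{y-h}-\int_{-y-h}^{\infty}\Big)(x^2-1)\psi(x)\,dx=w(s)f(m),$$

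where

$$f(m)=(y+h)\psi(y+h)-(y-h)\psi(y-h).\tag{3}$$

Next, $\frac{d}{dm}(y\mp d)=-(y\mp h)/m$. Evaluating $r=\psi(z_1)/\psi(\xi_1)$ at the two boundaries gives $\psi(y\mp h)=(1\pm\varepsilon)\psi(y\mp d)$. Therefore

$$m(1\pm\varepsilon)\,c_\pm'(m)=(y\mp h)\psi(y\mp h),$$

and so $mU'(m)=f(m)$. Since $f$ is bounded, we may differentiate under $\mathbb E_s$. This proves (i).

For (ii), rewrite (3) as

$$f=2y\,\psi(y)\,e^{-h^2/2}\cosh(yh)\,\big[h/y-\tanh(yh)\big].$$

Here $h/y=(\kappa+m^2/2)/\lambda$ increases with $m$, while $yh=\lambda(\kappa/m^2+1/2)$ decreases. The bracket is thus strictly increasing. At $m=\lambda$ it equals $h-\tanh h>0$.

At $m=\varepsilon$, use the series $\kappa=\sum_{j\ge1}\varepsilon^{2j}/(2j)$ and $\lambda\varepsilon=\sum_{j\ge1}\varepsilon^{2j}/(2j-1)$. They give $\kappa>\varepsilon^2/2$ and $\kappa+\varepsilon^2/2<\lambda\varepsilon$. Hence $h/y<\varepsilon=\tanh\lambda<\tanh(yh)$, and the bracket is negative.

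For (iii), $U(0^+)=0$ and $U(\infty)=1-\varepsilon$, so $\int_0^\infty f(m)\,dm/m=1-\varepsilon$. The integral converges absolutely because $f$ changes sign once. Fubini's theorem concludes. ∎

## C PROOF OF THEOREM 3.2

The case $m=0$ is immediate. For $m>0$ put $S=f/\lambda-2(c-c_*)$. We have $\lambda<0.2028$, $\lambda^2<0.0412$ and $2(1/3-c_*)>0.032$. It suffices to prove

$$S\ge-\min\{0.032,\ 6\lambda^2\}.$$

**A uniform expansion.** Let $Y=y+1/y$ and $\vartheta=2\kappa/\lambda^2$. The bounds $\lambda^2/2-\lambda^4/12\le\log\cosh\lambda\le\lambda^2/2$ give $1-\lambda^2/6\le\vartheta\le1$. Thus

$$h=\tfrac\lambda2(\vartheta y+1/y)\le\tfrac\lambda2Y,\qquad d^2=h^2-2\kappa\le\lambda^2(Y^2/4-\vartheta).$$

The function $q(x)=(1-x^2)\psi(x)$ satisfies $q''\ge-3\psi(0)>-1.2$, and $xq(x)\le0.16$ for $x\ge0$. Also $|\Phi''|\le1/4$. Taylor's theorem gives

$$f\ge2hq(y)-0.4h^3\ge\lambda Yq(y)-\lambda^3\Big(\frac{0.16}6+\frac{Y^3}{20}\Big),\qquad c\le2\Phi(-y)+\frac{d^2}4.$$

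Differentiating, and comparing values at $y=1$, shows that

$$\Gamma(y)=(y^{-1}-y^3)\psi(y)-4\Phi(-y)+2c_*.$$

The first term is $Yq(y)$. Since $\vartheta>0.993$, we obtain

$$S\ge\Gamma(y)-\lambda^2P(Y),\qquad P(Y)=\frac{Y^3}{20}+\frac{Y^2}8-0.46.\tag{4}$$

Four cases cover $0<m\le3$, because $m\le1$ is equivalent to $y\ge\lambda$.

**Case 1: $1/4\le y\le4$.** Here $\Gamma\ge0$ and $P(Y)\le P(4.25)<6$, so $S\ge-6\lambda^2$. Both $\Gamma(y)$ and $P(y+1/y)$ increase as $y$ moves away from $1$ in either direction. Direct evaluation gives:

| $y_j$ | 1 | 5/3 | 2 | 5/2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $0.032+\min\{\Gamma(y_j),\Gamma(1/y_j)\}\ge$ | 0.032 | 0.052 | 0.092 | 0.185 | 0.306 | |
| $0.0412\,P(y_j+1/y_j)\le$ | | 0.0316 | 0.046 | 0.075 | 0.115 | 0.233 |

Each lower bound exceeds the upper bound in the next column. Hence (4) gives $S\ge-0.032$ on every interval $[y_j,y_{j+1}]$ and on its reciprocal.

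**Case 2: $y\ge4$.** We have $|d|\le h\le\frac{17}{32}\lambda y\le0.11y$. Put $x_0=0.89y>3.5$. Both $x^2\psi(x)$ and $x^3\psi(x)$ decrease beyond $3.5$, so

$$f\ge-2hx_0^2\psi(x_0)\ge-1.2\lambda x_0^3\psi(x_0)\ge-0.05\lambda.$$

Since $c\le2\Phi(-3.5)<0.001$, we get $S>0$.

**Case 3: $\lambda\le y\le1/4$.** Using $\Phi(-y)\le\frac12-y\psi(\frac14)$,

$$\Gamma(y)\ge0.385/y+1.54y-1.366.$$

From $\lambda\le y$ and $Y\le17/(16y)$ we get $\lambda^2P(Y)\le0.06/y+0.142$. Thus $S\ge0.325/y+1.54y-1.508$. This expression decreases on $(0,1/4]$ and is positive at $1/4$.

**Case 4: $1\le m\le3$.** Since $0<\lambda+\kappa<0.224$ and $0<\lambda-\kappa<0.183$, we have $y+h\in[0.5,1.6]$ and $h-y\in[0.317,1.5]$. The function $x\psi(x)$ is unimodal on $x>0$, so (3) gives $f\ge0.176+0.120$. This exceeds $2\lambda(1-c_*)$, which is below $0.277$. Hence $S>0$.

**Sharpness.** At $m=m_*$ the left side of (2) vanishes, so any valid constant is at least $c(m_*)$. Theorem 3.1(ii) gives $y=1+O(\varepsilon^2)$ and $d=O(\varepsilon)$ there. Therefore $c(m_*)=2\Phi(-y)+O(d^2)=c_*+O(\varepsilon^2)$. ∎

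## D PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

Apply Lemma A.1 with $\delta'=K\lambda w_0\delta$. The increments of $X_t=\log\sigma_t$ are bounded by $\beta=(K+1)G\eta\le1$.

**(i)** For $t<\tau$, Lemma A.1 and (2) show that the drift of $X_t$ is at least $2\lambda K\eta\,W_t(\langle c\rangle_t-c_\varepsilon-\delta)$. Sum up to $\min(\tau,T)$ and use $X_{\min(\tau,T)}\le\log\bar\sigma+1$.

For the remaining parts, set

$$\gamma=\frac{Kw_0\delta}{2(K+1)G}\le1,\qquad \nu=\frac{\gamma}{2\beta}.$$

In a supercritical iteration with $\sigma_t\le\bar\sigma$, the drift is at least $\eta Kw_0\delta(1-\lambda)\ge\gamma\beta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\big[e^{-\nu(X_{t+1}-X_t)}\mid\mathcal F_t\big]\le1-\nu\gamma\beta+\nu^2\beta^2=1-\gamma^2/4.\tag{5}$$

In a subcritical iteration, (5) holds for $-X$. Put $\chi=\min\{\nu\eta,\ \gamma\beta/(2\eta)\}$, which does not depend on $\eta$.

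**(ii)** Note that $e^{\nu\beta}<2$, so the bound is trivial if $\omega\le\beta$. Otherwise, a downward crossing by time $T$ requires some $1\le j\le T$ with $X_j\in[\log\sigma'-\beta,\log\sigma')$, after which the process first leaves $\log I$ through its lower end. By (5), $e^{-\nu X_t}$ is a supermartingale until that exit. Optional stopping bounds the probability for each $j$ by $e^{-\nu(\omega-\beta)}\le2e^{-\nu\omega}$. Sum over $j$. The second claim follows by considering $-X$.

**(iii)** Let $V_t=e^{-\nu(X_t-\log\bar\sigma)}$. If $\sigma_t>\bar\sigma$, then $V_{t+1}\le2$. Otherwise (5) applies. Hence $\mathbb EV_{t+1}\le(1-\gamma^2/4)\mathbb EV_t+2$, and $\limsup_t\mathbb EV_t\le8/\gamma^2=:C$. Markov's inequality concludes.

**(iv)** The process $\exp\big(\nu(X_t-X_0)+t\gamma^2/4\big)$, stopped when $\sigma_t$ first exceeds $\bar\sigma$, is a nonnegative supermartingale. By the maximal inequality, it stays below $e^{\nu\omega}$ with probability at least $1-e^{-\nu\omega}$. On that event it is never stopped, because $X_0+\omega\le\log\bar\sigma$. Thus $X_t\le X_0+\omega-t\gamma\beta/2$ for all $t$. ∎

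**Proof of Corollary 3.4.** Consider the two windows

$$\sigma_t^{1-p}\in\frac\Delta{m_*}\,[e^{-\omega},e^{-\omega/2}]\qquad\text{and}\qquad\sigma_t^{1-p}\in\frac{R\Delta}{m_*}\,[e^{\omega/2},e^{\omega}].$$

In the first, $m_{t,k}\in m_*[e^{\omega/2},Re^\omega]$ for $1\le k\le K$. In the second, $m_{t,k}\in m_*[e^{-\omega}/R,e^{-\omega/2}]$. By Theorem 3.1(ii) and compactness, the windows are respectively supercritical and subcritical, with $\delta,M$ independent of $\Delta$. For small $\Delta$ both lie below $\bar\sigma$. Apply Theorem 3.3(ii) to each, which gives $\chi'=\chi\omega/(2-2p)$. ∎

## E PROOF OF THEOREM 3.5

Condition on $\varrho|\hat A|=2x$, with $0<x\le1/2$. According to the sign of $\hat A$, we have $z=a_\pm\xi$ with $a_\pm=1\mp2x$. The variable $Z=\|\xi\|^2$ has density $C_nZ^{n/2-1}e^{-Z/2}$, and $r=e^{(1-a_\pm^2)Z/2}$. A sample is unclipped exactly when $Z<Z_\pm$, where

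$$Z_\pm=\frac{\lambda\mp\kappa}{2x(1\mp x)}.$$

The integrand is an exact derivative, so

$$\mathbb E\big[r(a_\pm^2Z-n);\,Z<Z_\pm\big]=-2C_nZ_\pm^{n/2}e^{-a_\pm^2Z_\pm/2}=-2C_nJ_\pm,$$

with $J_\pm=(1\pm\varepsilon)Z_\pm^{n/2}e^{-Z_\pm/2}$. By symmetry of $\hat A$, the conditional mean of $g$ is $-C_n|\hat A|(J_+-J_-)$. It remains to show that $J_+>J_-$.

With $x_0=\kappa/\lambda\le\lambda/2$,

$$\log\frac{J_+}{J_-}=2\lambda+n(\operatorname{artanh}x-\operatorname{artanh}x_0)-\frac{\lambda(x-x_0)}{2x(1-x^2)}.$$

If $x\ge x_0$, this is at least $2\lambda-2\lambda/3>0$.

Otherwise write $x=ux_0$ with $0<u<1$. Then $\operatorname{artanh}x_0-\operatorname{artanh}x\le\lambda(1-u)/(2-2x_0^2)$. Since $n\le8$, we also have $n/(1-x_0^2)<9$. Therefore

$$\frac1\lambda\log\frac{J_+}{J_-}>2-\frac92(1-u)+\frac{1-u}{2u}=\frac{(3u-1)^2}{2u}\ge0.$$

Finally, if $\hat A=\pm1$ and $\varrho=1$, then $Z_\pm<0.37$. A reused sample is then clipped with probability at least $\mathbb P(\xi_1^2>0.37)>1/2$. ∎
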